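# Cascading Hybrid Bandits at the Optimal Approximation Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cascade hybrid bandits, an item attracts a user through its relevance and through the topics that it adds to the items above it. Li, Feng and de Rijke bound the $\eta_0$-scaled regret of this problem by $\tilde O((m+d)\sqrt{Kn})$, where $K$ is the list length and $\eta_0\le 1-1/e$ can be of order $1/K$. We determine the best scaling factor that a polynomial-time learner can reach. Suppose that all coverage probabilities are at most $\xi$, and that diversity alone can earn a fraction $c$ of the optimal reward. The threshold is then
$$1-c\left(1-\frac{1-e^{-\xi}}{\xi}\right).$$
It exceeds $1-1/e$ unless $c=\xi=1$, and it tends to $1$ as either parameter tends to $0$. Our algorithm, CascadeProbe, comes within $\varepsilon c$ of the threshold for every fixed $\varepsilon>0$, without knowing $c$. Its scaled regret is $\tilde O((m+d)\sqrt n)$, with no factor $\sqrt K$. A factor above the threshold would imply $\mathrm{NP}\subseteq\mathrm{BPP}$, and regret of order $m\sqrt n$ is unavoidable for every $K$.

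## 1 Introduction

A useful recommendation list contains relevant items that do not repeat one another. Li, Feng and de Rijke [1] capture both needs in the *cascade hybrid bandits* (CHB) problem. The attraction probability of an item is a linear function of $m$ relevance features plus its gain in the coverage of $d$ topics. The learner sees only the first click.

Since the best list is hard to compute, performance is measured against a fraction of its reward. Theorem 1 of [1] states that the regret against the fraction
$$\eta_0=\left(1-\tfrac1e\right)\max\left\{\tfrac1K,\ 1-\tfrac{K-1}{2}\alpha_{\max}\right\}$$
is $\tilde O((m+d)\sqrt{Kn})$ after $n$ steps. Here $\alpha_{\max}$ is the largest attraction probability. Later work removed $\sqrt K$ when attraction does not depend on the items above [3–5]. Offline, factors above $1-1/e$ are known for set functions with a linear part [6] and for set functions with small coverage probabilities [7].

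Three obstacles separate these results from CHB. First, the reward depends on the order of the list, so it is not a set function. Second, the method of [6] weights the linear and submodular parts differently, whereas a click does not reveal which part caused it. Third, upper confidence bounds need not be the gains of a submodular function, so an offline algorithm cannot simply be run on them.

We make three contributions:

1. We propose CascadeProbe, which runs in polynomial time for fixed $\xi$ and $\varepsilon$ and whose approximation loss is charged to diversity alone (Section 3).
2. We prove that its regret is $\tilde O((m+d)\sqrt n)$ against a fraction that is never below $\eta_0$ and is within $\varepsilon c$ of the threshold above (Theorem 1). For $c=\xi=1/2$ the threshold is about $0.89$ for every $K$. In comparison, $\eta_0\approx0.06$ when $K=10$ and $\alpha_{\max}\ge0.2$.
3. We show that neither the threshold nor the dependence on $m\sqrt n$ can be improved (Theorem 2).

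Section 2 gives the background and Section 3 the algorithm. Section 4 contains the analysis. Section 5 discusses related work, and Section 6 concludes.

## 2 Background

The items are $\mathcal D=[L]$, and a list $\mathcal R=(a_1,\dots,a_K)$ consists of $K$ distinct items. For a function $f(a\mid T)$ of an item and a set, we write $f_k=f(a_k\mid\{a_1,\dots,a_{k-1}\})$. We put $D=m+d$ and assume $m,d\ge1$ and $n\ge2$.

### 2.1 Submodular coverage model

Item $a$ has known coverage probabilities $x_a\in[0,\xi]^d$, where $0<\xi\le1$. The choice $\xi=1$ is always allowed. For unknown preferences $\theta^*\ge0$, let
$$g(S)=\sum_{j=1}^d\theta_j^*\Big(1-\prod_{a\in S}(1-x_a(j))\Big),\qquad g(a\mid T)=g(T\cup\{a\})-g(T).$$
The function $g$ is monotone and submodular. We write
$$g^*=\max_{|S|=K}g(S),\qquad \rho=\frac{1-e^{-\xi}}{\xi}\ge1-\frac1e .$$
We use two published results.

**Fact 1 (dependent rounding [8]).** Given $v\in[0,1]^L$ with sum $K$, one can sample in polynomial time a $K$-set $S$ such that $\Pr(a\in S)=v_a$ for all $a$ and $\Pr(S\cap P=\emptyset)\le\prod_{a\in P}(1-v_a)$ for all $P\subseteq\mathcal D$.

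**Fact 2 (hardness [7, Theorem 4 and Table 1]).** Fix a rational $\xi\in(0,1]$ and $\varepsilon>0$. It is NP-hard to approximate $g^*$ within a factor $\rho+\varepsilon$, even when $x_a\in\{0,\xi\}^d$ and all $\theta_j^*$ are equal and known.

### 2.2 Cascade hybrid bandits

Item $a$ also has known features $z_a\in\mathbb R^m$ and unknown relevance $\ell_a=z_a^T\beta^*$. Placed below the set $T$, it attracts the user with probability
$$\alpha(a\mid T)=\ell_a+g(a\mid T)=\phi(a\mid T)^Tw^*.$$
Here $w^*=(\theta^*,\beta^*)$, and $\phi(a\mid T)$ consists of the numbers $x_a(j)\prod_{b\in T}(1-x_b(j))$ followed by $z_a$. Following the normalizations in [1], we assume $\ell_a\ge0$, $\alpha_{\max}=\max_a\alpha(a\mid\emptyset)\le1$, $\|z_a\|_2\le1$ and $\|w^*\|_2\le1$. In particular, $\|\phi\|_2^2\le D$.

At step $t$ the learner displays $\mathcal R_t$. Positions attract the user independently, and the user examines them in order until the first click. The expected reward is $r(\mathcal R)=1-\prod_k(1-\alpha_k)$, and we assume that its maximum $r^*$ is positive. The $\eta$-scaled regret is
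$$R_\eta(n)=\sum_{t=1}^n\mathbb E[\eta r^*-r(\mathcal R_t)].$$

## 3 Algorithm

### 3.1 Competing with a stronger benchmark

Fix $\varepsilon\in(0,1]$ and define
$$r^{\rm div}=\max_{\mathcal R}\Big[1-\prod_k(1-g_k)\Big],\qquad r^\circ=\max_{\mathcal R}\Big[1-\prod_k(1-\ell_{a_k}-\rho g_k)\Big].$$
The first is the best reward from diversity alone. The second is the best reward when relevance counts in full and diversity is discounted by $\rho$. The *diversity share* is $c=r^{\rm div}/r^*\in[0,1]$, and our scaling factor is
$$\eta_\varepsilon=1-(1-\rho+\varepsilon)c .$$

The greedy benchmark of [1] does not reach this factor, even with known parameters. Take $K$ topics of weight $\iota$. For each topic, let one item cover it with probability $1$ and have relevance $K\iota$. Let one more item cover all topics and have relevance $2\iota$. Greedy selects this item first and collects total attraction $(K^2+2)\iota$, while the other $K$ items give $(K^2+K)\iota$. As $\iota\to0$, greedy therefore loses a fraction at least $1-2/K$ of $r^{\rm div}$. The factor $\eta_\varepsilon$ allows a fraction of only $1/e+\varepsilon$.

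### 3.2 CascadeProbe

**Constants.** Put $\zeta=(\varepsilon/22)^2$, $\tau_0=\xi/16$ and $\zeta'=\tau_0\zeta/6$. On $\mathcal C=\{(Y,\sigma):0\le\sigma\le\min(Y,Y^2)\}$, define
$$\chi=\max\Big\{0,\ 1-\frac{Y^2-\sigma}{\zeta^2}\Big\},\qquad F_0(Y,\sigma)=\chi+(1-\chi)e^{-\xi Y}.$$
Lemma 1 below provides finitely many numbers $\kappa_i\in\mathbb R$, $u_i\in[0,\tau_0]$ and intervals $I_i\subseteq[0,\tau_0]$ such that
$$F(Y,\sigma)=\sum_i\kappa_i\int_{I_i}e^{-\tau Y-u_i\sigma}\,d\tau
\quad\text{satisfies}\quad
\zeta'\le(1+Y)(F-F_0)\le\zeta-\zeta'\ \text{ on }\mathcal C. \tag{1}$$
These data depend only on $(\xi,\varepsilon)$ and are built into the algorithm. Set
$$A=\sum_i|\kappa_i|,\qquad Z_0=\max\{4,\,4A/\zeta'\},\qquad M=8A(1+\log n)/\zeta,$$
$$\mathcal L=\log(7DnK),\qquad \gamma=12\sqrt{D\mathcal L}.$$

**Estimates.** Every examined position $j$ yields a feature $\phi_j$, a click indicator $C_j$ and a weight $v_j$. At step $t$, summing over the earlier observations, let
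$$\mathbf O_t=\mathbf I+\sum_j\phi_j\phi_j^T/v_j,\qquad \hat w_t=\mathbf O_t^{-1}\sum_jC_j\phi_j/v_j .$$
For $\phi=\phi(a\mid T)$, let $\hat\alpha$ be $\phi^T\hat w_t$ clipped to $[0,1]$, and put
$$\delta^+=\gamma\|\phi\|_{\mathbf O_t^{-1}},\qquad \delta=\min\{1,\delta^+\},\qquad \bar\alpha=\min\{1,\hat\alpha+(M+1)\delta\}.$$
A position examined at step $t$ receives the weight $v=\hat\alpha+\delta^++1/(nK)$. The *index* of a list is $\bar r(\mathcal R)=1-\prod_k(1-\bar\alpha_k)$.

**One step.** Let $\mathcal G=\{e^{j/(nK)}:j=0,1,\dots\}\cap[1,n]$.

1. Start a pool with the list that greedily maximizes $\bar\alpha$, position by position.
2. For each $\Lambda\in\mathcal G$, enlarge the pool by running Search$(\mathcal D,\Lambda)$, defined below.
3. Display a list of the pool with the largest index, and record the feedback.

### 3.3 Building the pool

The search replaces the order of a list by *labels* $\lambda\in\mathcal G$. Label $\lambda$ multiplies the attraction probability of an item and costs $\psi(\lambda)=\lambda-1-\log\lambda$.

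Let $B$ be $\mathcal D$ or a $K$-set. Let $\mathcal Y(B,\Lambda)$ be the polytope of vectors $y_{a\lambda}\ge0$, indexed by $a\in B$ and $\lambda\in\mathcal G\cap[1,\Lambda]$, such that
$$\bar y_a:=\sum_\lambda y_{a\lambda}\le1,\qquad\sum_a\bar y_a=K.$$
We regard it as a subset of $\mathcal Y(\mathcal D,\Lambda)$. For $s\in(0,\Lambda]$, put
$$y_a^s=\sum_{\lambda\ge s}y_{a\lambda},\qquad Z=\sum_a\bar y_a(1-\bar y_a).$$
Call $y$ *regular* if $Z\ge Z_0$ or $|B|=K$. Call $T\subseteq B$ *admissible* if $\sum_{a\in T}(1-\bar y_a^2)\le Z$. Equivalently, the vector $\max(\bar y^2,\mathbf 1_T)$, taken coordinatewise, has sum at most $K$. In particular, $|T|\le K$.

**Sorted sampler.** Round $\bar y$ to a $K$-set by Fact 1. Independently give each chosen item $a$ the label $\lambda$ with probability $y_{a\lambda}/\bar y_a$. Sort by decreasing label.

**Probe sampler $(s,i)$.** For $\tau\in[0,\tau_0]$, let
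$$p_a(\tau)=\frac{1-\exp(-\tau y_a^s-u_i(y_a^s)^2)}{\xi}\le\frac{y_a^s}{8},\qquad T(\tau)=\{a\in B:U_a<p_a(\tau)\},$$
where the $U_a$ are independent and uniform on $[0,1]$. Order $T(\tau_0)$ by the time at which items enter $T(\tau)$, breaking ties arbitrarily. Let $Q$ be the longest admissible prefix. The segment from $\max(\bar y^2,\mathbf 1_Q)$ to $\max(\bar y,\mathbf 1_Q)$ contains a point with sum $K$. Round this point by Fact 1, and list $Q$ first, followed by the remaining chosen items.

**Scores.** Let $\mathcal E_a(\tau)$ be the event that $T(\tau)\cup\{a\}$ is admissible. For regular $y$ and a function $f(a\mid T)$, define
$$C_a^s[f]=\frac1{F(y_a^s,(y_a^s)^2)}\sum_i\kappa_i\int_{I_i}(1-\xi p_a(\tau))\,\mathbb E\big[f(a\mid T(\tau)\setminus\{a\})\ \big|\ \mathcal E_a(\tau)\big]\,d\tau .$$
The $i$-th term uses the quantities of probe $(s,i)$. Define $|C|_a^s[f]$ in the same way with $|\kappa_i|$ in place of $\kappa_i$. Since $F_0(y,y^2)=1$, the denominator lies in $[1,1+\zeta]$. Also $C_a^s[1]=1$. The scores are
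$$\hat q_{a\lambda}=-\psi(\lambda)+\int_0^\lambda\big(C_a^s[\hat\alpha]+|C|_a^s[\delta]\big)\,ds .$$

The identity $C_a^s[1]=1$ ensures that relevance counts in full, although it is never separated from diversity. The signed coefficients $\kappa_i$ give diversity a different weight, using only attraction probabilities that the probes can display.

**Search$(B,\Lambda)$.** Let $G=n(2+2A)\sqrt{L|\mathcal G|}$. Start at any $y\in\mathcal Y(B,\Lambda)$ and repeat the following $\lceil8Kn^2G^2\rceil+1$ times.

1. If $y$ is regular, add to the pool $\lceil3Kn^2(M+2)\log(2n)\rceil$ independent lists from the sorted sampler and from each probe $(s,i)$ with $s\in\mathcal G\cap[1,\Lambda]$. Let $q$ be a Monte Carlo estimate of $\hat q$ with error at most $1/(8nK)$ in each coordinate.
2. If $y$ is not regular, put $H=\{a:\bar y_a>1/2\}$. Run Search$(B',\Lambda)$ for every $K$-set $B'$ with $|B'\triangle H|\le2Z_0+1$. Let $q_{a\lambda}=1-2\cdot\mathbf 1\{a\in H\}$.
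3. Replace $y$ by the Euclidean projection of $y+q/(2nG^2)$ onto $\mathcal Y(B,\Lambda)$.

We use enough samples that all Monte Carlo estimates of one step are accurate with probability at least $1-1/(2n)$. In that case $\|q\|_2\le G$ throughout.

### 3.4 Computational complexity

A search on a $K$-set makes no recursive calls. The integrals over $s$ are finite sums, because $y^s$ is constant between grid points. The conditional expectations can be sampled by rejection, since $\Pr(\mathcal E_a(\tau))\ge3/4$ by (6) below. Hoeffding's inequality shows that polynomially many samples suffice. With unit-cost real arithmetic, one step therefore takes expected time $L^{O(Z_0)}\,\mathrm{poly}(L,D,n)$, which is polynomial for fixed $(\xi,\varepsilon)$.

## 4 Analysis

### 4.1 Performance guarantee

**Theorem 1.** *Let $b^*=\max\{r^\circ-\varepsilon r^{\rm div},\ \eta_0r^*\}$. CascadeProbe satisfies*
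$$\sum_{t=1}^n\mathbb E[b^*-r(\mathcal R_t)]\le96(M+2)D\mathcal L\sqrt n+6 .$$
*Moreover, $b^*\ge\eta r^*$ for $\eta=\max\{\eta_\varepsilon,\eta_0\}$. Hence*
$$R_\eta(n)\le C_{\xi,\varepsilon}\,(m+d)\sqrt n\,\log n\,\log\big(7(m+d)nK\big),$$
*where $C_{\xi,\varepsilon}$ depends only on $\xi$ and $\varepsilon$.*

The list length enters the bound only through a logarithm, and the number of items does not enter at all. When $\theta^*=0$, we have $\eta=1$, so the theorem bounds the unscaled regret. When $\beta^*=0$, the factor is at least $\rho-\varepsilon$, which exceeds $1-1/e$ for every $\xi<1$ and small enough $\varepsilon$.

**Theorem 2.**

*(a) Fix a rational $\xi\in(0,1]$, $c_0\in(0,1]$ and $\varepsilon,p>0$, and let $\eta=1-(1-\rho)c_0+\varepsilon$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time learner has $R_\eta(n)\le\mathrm{poly}(L,D)\,n^{1-p}$ on all instances with coverage probabilities at most $\xi$ and $c\le c_0$.*

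*(b) For every learner, $K\ge1$, $m\ge2$ and $n\ge m^2$, some instance with $c=0$ has $R_1(n)\ge(m-1)\sqrt n/40$.*

Thus the factor in Theorem 1 is optimal up to $\varepsilon$. Its worst-case regret is optimal up to logarithms when $d=O(m)$.

### 4.2 Proof of Theorem 1

We first construct $F$. We then show that the pool contains a list with index at least $b^*-4/n$ (Lemmas 2–5). Finally we bound the total difference between index and reward (Lemmas 6 and 7).

**Lemma 1.** *There is a function $F$ as in (1).*

*Proof.* Consider the functions $(1+Y)\int_Ie^{-\tau Y-u\sigma}d\tau$, where $I\subset(0,\tau_0)$ is a compact interval and $u\in(0,\tau_0)$. They lie in $C_0(\mathcal C)$, the space of continuous functions that vanish at infinity.

Suppose that a finite signed measure $\mu$ annihilates all of them. Then the Laplace transform of $(1+Y)\mu$ vanishes on $(0,\tau_0)^2$. By analyticity, it vanishes whenever both arguments have positive real part. So the finite measure $(1+Y)e^{-Y-\sigma}\mu$ has zero Fourier transform, and $\mu=0$. By the Hahn–Banach and Riesz theorems, these functions span a dense subspace of $C_0(\mathcal C)$.

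For $Y\ge2$ we have $\chi=0$, so $(1+Y)F_0\in C_0(\mathcal C)$. Hence some finite combination $F_1$ of the required form satisfies $(1+Y)|F_1-F_0|\le\zeta'$. Put
$$F=F_1+\frac{2\zeta'}{\tau_0}\int_0^{\tau_0}e^{-\tau Y}d\tau .$$
Since $\tau_0\le(1+Y)\int_0^{\tau_0}e^{-\tau Y}d\tau\le2$, we get $\zeta'\le(1+Y)(F-F_0)\le\zeta'(1+4/\tau_0)\le\zeta-\zeta'$. ∎

**Notation.** Call a step *valid* if $|\hat\alpha-\alpha|\le\delta$ for all pairs $(a,T)$. Through Lemma 5 we fix a valid step, and probabilities refer to the algorithm's own sampling. For a list with labels $\lambda_k$, put
$$W=\sum_k\big[\lambda_k(\alpha_k+M\delta_k)-\psi(\lambda_k)\big].$$
The line $p\mapsto\lambda p-\psi(\lambda)$ is tangent to the convex function $-\log(1-p)$. Also $\bar\alpha\ge\min\{1,\alpha+M\delta\}$. Therefore, for every labeling,
$$-\log(1-\bar r(\mathcal R))\ge W. \tag{2}$$

Let $S^s$ be the set of listed items with label at least $s$. By submodularity,
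$$\sum_k\lambda_kg_k=\int_0^\infty\sum_{k:\lambda_k\ge s}g_k\,ds\le\int_0^\infty g(S^s)\,ds, \tag{3}$$
with equality when the labels are sorted in decreasing order.

For $P\subseteq\mathcal D$, let
$$\nu_P=\sum_j\theta_j^*\prod_{a\in P}\frac{x_a(j)}{\xi}\prod_{a\notin P}\Big(1-\frac{x_a(j)}{\xi}\Big)\ge0 .$$
With $0^0=1$, expanding the products gives
$$g(S)=\sum_P\nu_P\big(1-(1-\xi)^{|S\cap P|}\big),\qquad g(a\mid T)=\xi\sum_{P\ni a}\nu_P(1-\xi)^{|T\cap P|}. \tag{4}$$

Fix $\Lambda\in\mathcal G$ and define
$$\operatorname{lin}(y)=\sum_{a,\lambda}y_{a\lambda}(\lambda\ell_a-\psi(\lambda)),\qquad
\operatorname{div}(y)=\int_0^\Lambda\sum_P\nu_P\Big(1-\prod_{a\in P}(1-\xi y_a^s)\Big)ds .$$
Let $y^*$ maximize $\operatorname{lin}+\rho\operatorname{div}$ over the integer points of $\mathcal Y(\mathcal D,\Lambda)$. Let $V$ be the maximum and $O$ the item set of $y^*$. The sorted sampler expresses any $y$ as an average of integer points, so $\operatorname{lin}\le V$ on the whole polytope.

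For the sorted sampler, put $\pi_a=y_a^s/\bar y_a$, with $0/0=0$. Expanding the product and using Fact 1,
$$\mathbb E(1-\xi)^{|S^s\cap P|}=\mathbb E\prod_{a\in P}\big(1-\xi\pi_a+\xi\pi_a\mathbf 1\{a\notin S\}\big)\le\prod_{a\in P}(1-\xi y_a^s).$$
Thus $\operatorname{div}(y)\le\mathbb E\int_0^\Lambda g(S^s)ds$. With (3), this gives
$$0\le\operatorname{div}(y)\le\Lambda g^*,\qquad \mathbb E_{\rm sorted}W\ge\operatorname{lin}(y)+\operatorname{div}(y). \tag{5}$$

For regular $y$ we also have
$$\Pr(\mathcal E_a(\tau))\ge1-1/Z_0\ge3/4. \tag{6}$$
Indeed, if $|B|=K$, then every subset of $B$ is admissible. Otherwise, the sum $\sum_{b\in T(\tau)}(1-\bar y_b^2)$ has mean and variance at most $Z/4$. The event fails only if this sum exceeds $Z-1\ge3Z/4$. By Chebyshev's inequality, this has probability at most $1/Z$.

**Lemma 2 (scores).** *Let $y\in\mathcal Y(B,\Lambda)$ be regular, with $O\subseteq B$. Put $q^*_{a\lambda}=-\psi(\lambda)+\int_0^\lambda C_a^s[\alpha]\,ds$. Then*
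$$\langle q^*,y^*-y\rangle\ge V-\operatorname{lin}(y)-\operatorname{div}(y)-3\zeta\Lambda g^*.$$

*Proof.* Fix $s$ and $P$, and put
$$Y=\sum_{a\in P}y_a^s,\qquad\sigma=\sum_{a\in P}(y_a^s)^2,\qquad\Gamma=1-\prod_{a\in P}(1-\xi y_a^s).$$
Then $(Y,\sigma)\in\mathcal C$ and $\Gamma\ge1-e^{-\xi Y}\ge\xi Y/(1+Y)$. For $a\in P\cap B$, let $\mu_a(P)=C_a^s[(1-\xi)^{|T\cap P|}]$.

*Bounds on $\mu_a(P)$.* Without conditioning, independence gives
$$(1-\xi p_a(\tau))\,\mathbb E(1-\xi)^{|(T(\tau)\setminus\{a\})\cap P|}=e^{-\tau Y-u_i\sigma}.$$
Both the random variable and the event $\mathcal E_a(\tau)$ are decreasing in $T(\tau)$. By Harris's inequality and (6), conditioning multiplies this expectation by a factor in $[1,1+2/Z_0]$. Hence $F(y_a^s,(y_a^s)^2)\,\mu_a(P)$ differs from $F(Y,\sigma)$ by at most
$$\frac{2A}{Z_0}\int_0^{\tau_0}e^{-\tau Y}d\tau\le\frac{\zeta'}{1+Y}.$$
By (1), writing $F_0=F_0(Y,\sigma)$,
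$$\frac{F_0}{1+\zeta}\le\mu_a(P)\le F_0+\frac{\zeta}{1+Y}. \tag{7}$$

*A tangent inequality.* For every real $h\ge0$,
$$\xi(h-Y)F_0\ge1-e^{-\xi h}-(1+\zeta)\Gamma. \tag{8}$$
With $e^{-\xi Y}$ in place of $F_0$, this follows from the concavity of $1-e^{-\xi h}$. If $\chi>0$, then $Y^2-\sigma\le\min\{Y^2,\zeta^2\}\le\zeta Y$. Bonferroni's inequality then gives
$$\Gamma\ge\xi Y-\xi^2(Y^2-\sigma)/2\ge(1-\zeta/2)\xi Y,$$
so (8) also holds with $1$ in place of $F_0$. Taking the convex combination proves (8).

*Summation.* Let $h=\sum_{a\in P}(y^*)_a^s$, which is an integer. Apply (7), and then (8) at $h/(1+\zeta)$:
$$\xi\sum_{a\in P\cap B}\big((y^*)_a^s-y_a^s\big)\mu_a(P)\ \ge\ 1-e^{-\xi h/(1+\zeta)}-(1+2\zeta)\Gamma .$$
By concavity, $1-e^{-\xi h/(1+\zeta)}\ge(1-\zeta)(1-e^{-\xi h})$. Moreover,
$$1-e^{-\xi h}=\rho\xi\sum_{j=0}^{h-1}e^{-\xi j}\ge\rho\big(1-(1-\xi)^h\big).$$
By (4) and $C_a^s[1]=1$, we have $C_a^s[\alpha]=\ell_a+\xi\sum_{P\ni a}\nu_P\mu_a(P)$. Summing over $P$ and integrating over $s$ gives
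$$\langle q^*,y^*-y\rangle\ge\operatorname{lin}(y^*)-\operatorname{lin}(y)+(1-\zeta)\rho\operatorname{div}(y^*)-(1+2\zeta)\operatorname{div}(y).$$
The lemma follows from (5). ∎

**Lemma 3 (probes).** *Let $y$ be regular, and let $\Delta^{s,i}=\mathbb E\sum_{k\le|Q|}\delta_k$ under probe $(s,i)$. Then*
$$\sum_ay_a^s\,|C|_a^s[\delta]\le2A\max_i\Delta^{s,i}.$$
*Moreover, the lists of probe $(s,i)$ can be randomly labeled so that*
$$\mathbb EW\ge2\operatorname{lin}(y)-V+Ms\Delta^{s,i}.$$

*Proof.* Item $a$ enters at time $\tau>0$ with density $p_a'(\tau)\ge y_a^s(1-\xi p_a(\tau))$. Given this time, it belongs to $Q$ exactly when $\mathcal E_a(\tau)$ holds, and its predecessors are then $T(\tau)\setminus\{a\}$, almost surely. Neither this event nor this set depends on $U_a$. By (6),
$$\Delta^{s,i}\ge\frac12\sum_ay_a^s\int_{I_i}(1-\xi p_a(\tau))\,\mathbb E\big[\delta(a\mid T(\tau)\setminus\{a\})\mid\mathcal E_a(\tau)\big]d\tau .$$
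Multiplying by $|\kappa_i|$ and summing proves the first claim.

Give $a\in Q$ the label $\lambda\ge s$ with probability $y_{a\lambda}/y_a^s$. Give any other listed item the label $\lambda$ with probability $y_{a\lambda}/\bar y_a$. Let $y'_{a\lambda}$ be the probability that $a$ is listed with label $\lambda$.

Item $a$ lies in $Q$ with probability at most $y_a^s$, and it is listed outside $Q$ with probability at most $\bar y_a$. Hence $y'\le2y$. Also $\bar y_a'\ge\bar y_a^2\ge2\bar y_a-1$. It follows that $2y-y'$ lies in the polytope, so $\operatorname{lin}(y')\ge2\operatorname{lin}(y)-V$. Dropping the nonnegative coverage gains from $W$ gives $\mathbb EW\ge\operatorname{lin}(y')+Ms\Delta^{s,i}$. ∎

**Lemma 4 (search).** *With probability at least $1-1/n$, Search$(\mathcal D,\Lambda)$ produces a list with*
$$-\log(1-\bar r)\ge V-5\zeta\Lambda g^*-2/n.$$

*Proof.* Call a regular $y$ *good* if one of its samplers has $\mathbb EW\ge V-5\zeta\Lambda g^*-1/n$. We show that a good point is visited whenever all Monte Carlo estimates are accurate.

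Suppose that $y$ is regular and not good, and that $O\subseteq B$. Put $X=V-\operatorname{lin}(y)-\operatorname{div}(y)$. By (5),
$$X>5\zeta\Lambda g^*+1/n,\qquad V-\operatorname{lin}(y)\le X+\Lambda g^*.$$
Lemma 3 gives $\Delta^{s,i}\le2(X+\Lambda g^*)/(Ms)$ at grid points $s$. Any other level has the same $y^s$ as the next grid point above it. So the bound holds for all $s\in(0,\Lambda]$ with $\max\{1,s\}$ in place of $s$. Therefore
$$2\int_0^\Lambda\sum_ay_a^s\,|C|_a^s[\delta]\,ds\le\frac{8A(1+\log n)}M(X+\Lambda g^*)=\zeta(X+\Lambda g^*).$$
Validity gives $0\le\hat q_{a\lambda}-q^*_{a\lambda}\le2\int_0^\lambda|C|_a^s[\delta]\,ds$. With Lemma 2 and $\zeta\le1/5$, we obtain
$$\langle\hat q,y^*-y\rangle\ge(1-\zeta)X-4\zeta\Lambda g^*\ge\frac4{5n}.$$
Since $\|y^*-y\|_1\le2K$, the estimation error costs at most $1/(4n)$. Hence
$$\langle q,y^*-y\rangle\ge\frac1{2n}. \tag{9}$$
Under (9), the projected update lowers $\|y-y^*\|_2^2$ by at least $1/(4n^2G^2)$. This quantity starts at no more than $2K$, so (9) cannot hold in every iteration. In particular, Search$(O,\Lambda)$ visits a good point if it is called.

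Now let $y$ be an iterate of Search$(\mathcal D,\Lambda)$ that is not regular. If $|O\triangle H|\le2Z_0+1$, then Search$(O,\Lambda)$ is called. Otherwise, since $\|\bar y-\mathbf 1_H\|_1\le2Z<2Z_0$,
$$\langle q,y^*-y\rangle=|O\triangle H|-\|\bar y-\mathbf 1_H\|_1\ge1,$$
and (9) holds again. So a good point is visited in every case.

Finally, $|W|\le Kn(M+2)$. One sample therefore has $W\ge\mathbb EW-1/n$ with probability at least $1/(3Kn^2(M+2))$. At the first good point, all samples miss with probability at most $1/(2n)$. Inequality (2) completes the proof. ∎

**Lemma 5 (optimism).** *At a valid step, $\bar r(\mathcal R_t)\ge b^*-4/n$ with probability at least $1-1/n$.*

*Proof.* Put $g_0=\min\{1,g^*\}$ and $\Lambda_0=\min\{n,1/(\sqrt\zeta g_0)\}$, with $1/0=\infty$. Take a list that attains $r^\circ$, and let $p_k=\ell_{a_k}+\rho g_k$. Let $\lambda_k$ be the largest grid point not exceeding $\min\{1/(1-p_k),\Lambda_0\}$. We apply Lemma 4 with $\Lambda=\max_k\lambda_k$.

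Since $p_k\ge1-1/\lambda_k$, inequality (3) gives
$$V\ge\sum_k(\lambda_kp_k-\psi(\lambda_k))\ge\sum_k\log\lambda_k.$$
Thus $V\ge\log\Lambda$ and $V\ge\min\{-\log(1-r^\circ),\log\Lambda_0\}-1/n$. The function $\min\{1,e^u\}$ is 1-Lipschitz, so
$$e^{-V}\le1-r^\circ+\sqrt\zeta g_0+2/n .$$
Giving all items of a best coverage set the label $1$ also shows that $V\ge\rho g^*\ge g^*/2$.

Let $x=5\zeta\Lambda g^*$. There are two cases.

- If $g^*\le1$, then $x\le5\sqrt\zeta\le1$, and $e^{x-V}-e^{-V}\le2x/\Lambda=10\zeta g_0$.
- If $g^*>1$, then $x\le10\sqrt\zeta\,V\le V/2$, and $e^{x-V}-e^{-V}\le10\sqrt\zeta\,Ve^{-V/2}\le10\sqrt\zeta g_0$.

In both cases the list of Lemma 4 satisfies
$$1-\bar r\le e^{x-V}+2/n\le1-r^\circ+11\sqrt\zeta g_0+4/n .$$
Since $r^{\rm div}\ge1-e^{-g^*}\ge g_0/2$, its index is at least $r^\circ-\varepsilon r^{\rm div}-4/n$.

For the greedy list we adapt the argument of [2]. Let $p'_k$ be the largest true attraction probability available at position $k$. Then $\alpha_k\le p'_k\le\min\{\bar\alpha_k,\alpha_{\max}\}$. The function $\sum_{a\in S}\ell_a+g(S)$ is monotone and submodular, and it bounds the reward from above. So $r^*\le\sum_{j<k}p'_j+Kp'_k$ for every $k$, which implies $\sum_kp'_k\ge(1-1/e)r^*$. Using either the largest term or Bonferroni's inequality,
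$$\bar r\ge1-\prod_k(1-p'_k)\ge\max\Big\{\frac1K,\ 1-\frac{K-1}2\alpha_{\max}\Big\}\sum_kp'_k\ge\eta_0r^*.\qquad∎$$

**Lemma 6 (confidence).** *All steps are valid with probability at least $1-1/n$.*

*Proof.* There are at most $nK$ observations and $v_j\ge1/(nK)$. Hence $\mathbf I\preceq\mathbf O_t\preceq2D(nK)^2\mathbf I$ for $t\le n+1$. The Euclidean ball of radius $\gamma/8$ has a net $\mathcal N$ of radius $\gamma/(16\sqrt{2D}\,nK)$ with $|\mathcal N|\le e^{D\mathcal L}$.

Order the observations as they occur. For $u\in\mathcal N$, let
$$X_j=\frac{u^T\phi_j}{v_j}(C_j-\alpha_j)\,\mathbf 1\{|u^T\phi_j|\le v_j,\ \alpha_j\le v_j\}.$$
These are martingale differences with $|X_j|\le1$ and conditional variance at most $(u^T\phi_j)^2/v_j$. Since $e^x\le1+x+x^2$ for $x\le1$, the process $\exp\sum_j(X_j-(u^T\phi_j)^2/v_j)$ is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-1/n$,
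$$\sum_{j\text{ before step }t}X_j\le\|u\|_{\mathbf O_t}^2+2D\mathcal L\qquad\text{for all }t\text{ and }u\in\mathcal N .$$

On this event, suppose that the steps before $t$ are valid. Then $\alpha_j\le v_j$ for all their observations. Let $N=\sum_j\phi_j(C_j-\alpha_j)/v_j$. If $N\ne0$, put $u_0=\frac\gamma8\mathbf O_t^{-1}N/\|N\|_{\mathbf O_t^{-1}}$, and choose $u\in\mathcal N$ with $\|u-u_0\|_{\mathbf O_t}\le\gamma/16$. Then $\|u\|_{\mathbf O_t}\le3\gamma/16$. Because the matrices $\mathbf O_t$ increase, $|u^T\phi_j|\le\gamma\|\phi_j\|_{\mathbf O_t^{-1}}\le v_j$. All indicators therefore equal $1$, and
$$\frac\gamma{16}\|N\|_{\mathbf O_t^{-1}}\le u^TN\le\frac{9\gamma^2}{256}+2D\mathcal L .$$
It follows, also when $N=0$, that
$$\|\hat w_t-w^*\|_{\mathbf O_t}\le\|N\|_{\mathbf O_t^{-1}}+1\le\Big(\frac9{16}+\frac29\Big)\gamma+1\le\gamma.$$
So step $t$ is valid, and the lemma follows by induction. ∎

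For the displayed list, let $\omega_k^2=(\delta_k^+)^2/v_k$. Let $J_t$ be the expectation of $\min\{1,\sum_{k\text{ examined}}\omega_k^2\}$, given the history and $\mathcal R_t$.

**Lemma 7 (cost of optimism).** *At a valid step, $\bar r(\mathcal R_t)-r(\mathcal R_t)\le4(M+2)\sqrt{J_t}$. Moreover, $\sum_t\mathbb EJ_t\le576D^2\mathcal L^2$.*

*Proof.* Suppose first that $\sum_{k\le K}\omega_k^2\ge1$. All positions are examined when there is no click, so $\bar r-r\le1-r\le J_t\le\sqrt{J_t}$.

Otherwise $J_t=\sum_k\pi_k\omega_k^2$, where $\pi_k=\prod_{j<k}(1-\alpha_j)$. Validity gives $v_k\le\alpha_k+2\delta_k^++1/(nK)$. Solving the resulting quadratic inequality,
$$\delta_k^+\le2\omega_k^2+\omega_k\sqrt{\alpha_k+1/(nK)} .$$
Also $\sum_k\pi_k(\alpha_k+1/(nK))\le2$. Telescoping the difference of products and applying the Cauchy–Schwarz inequality,
$$\bar r-r\le\sum_k\pi_k(\bar\alpha_k-\alpha_k)\le(M+2)\big(2J_t+\sqrt{2J_t}\big)\le4(M+2)\sqrt{J_t}.$$

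For the second claim, let $x=\gamma^{-2}\sum_{k\text{ examined}}\omega_k^2$. For positive semidefinite $\mathbf X$ we have $\det(\mathbf I+\mathbf X)\ge1+\operatorname{tr}\mathbf X$. Hence
$$\min\{1,\gamma^2x\}\le2\gamma^2\log(1+x)\le2\gamma^2\log\frac{\det\mathbf O_{t+1}}{\det\mathbf O_t}.$$
Sum over $t$ and use $\log\det\mathbf O_{n+1}\le2D\mathcal L$. ∎

*Proof of Theorem 1.* The failure events of Lemmas 5 and 6 contribute at most $2$ in total. The terms $4/n$ contribute $4$. By Lemma 7 and the Cauchy–Schwarz inequality,
$$\sum_t\mathbb E[b^*-r(\mathcal R_t)]\le6+4(M+2)\sqrt{n\sum_t\mathbb EJ_t}\le6+96(M+2)D\mathcal L\sqrt n .$$

It remains to compare $b^*$ with $r^*$. For an optimal list, let $f(u)=1-\prod_k(1-\ell_{a_k}-ug_k)$ on $[0,1]$. A product of nonnegative nonincreasing affine functions is convex, so $f$ is concave. Split each attraction event into disjoint events of probabilities $\ell_{a_k}$ and $g_k$. A union bound then gives $f(1)\le f(0)+r^{\rm div}$. Thus
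$$r^\circ\ge f(\rho)\ge\rho f(1)+(1-\rho)f(0)\ge r^*-(1-\rho)r^{\rm div},$$
and $b^*\ge\eta_\varepsilon r^*$. ∎

### 4.3 Proof of Theorem 2

**(a)** By decreasing $\varepsilon$ we may assume that it is rational and that $\eta\le1$. Put $\iota=\varepsilon/10$. Take an instance from Fact 2 in which some topic can be covered. Give every topic weight $\iota c_1/(4d)$, where $c_1\in(0,c_0]$ is a fixed rational. Then $\xi\iota c_1/(4d)\le g^*\le\iota c_0/4$.

Add one relevance feature $z_a=1$ with $0\le K\beta^*\le\iota$, and put $f^*=K\beta^*+g^*$. One of polynomially many equally spaced values of $\beta^*$ satisfies
$$(1+2\iota)g^*/c_0\le f^*\le(1+3\iota)g^*/c_0 .$$
For this value $f^*\le\iota$, so $r^*\ge1-e^{-f^*}\ge(1-\iota)f^*$. Hence $c\le g^*/r^*\le c_0$.

Suppose that the learner exists. Simulate it for polynomially many steps, enough that $R_\eta(n)\le\iota nr^*$. Let $S$ be the item set displayed at a uniformly random step. Since $r(\mathcal R)\le K\beta^*+g(S)$,
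$$\mathbb E[K\beta^*+g(S)]\ge(\eta-\iota)r^*\ge(\eta-2\iota)f^*.$$
Consequently,
$$\mathbb E[g^*-g(S)]\le(1-\eta+2\iota)(1+3\iota)g^*/c_0\le(1-\rho-\varepsilon/2)g^*.$$
By Markov's inequality, $g(S)\ge(\rho+\varepsilon/4)g^*$ with probability at least $\varepsilon/4$. Try all values of $\beta^*$, repeat a constant number of times, and keep the best set. This is a randomized polynomial-time $(\rho+\varepsilon/4)$-approximation, so Fact 2 gives $\mathrm{NP}\subseteq\mathrm{BPP}$.

**(b)** We use the standard hypercube argument for linear bandits [9]. Let $\theta^*=0$ and $\Delta=1/(4\sqrt n)$. For every $u\in\{\pm1\}^{m-1}$, take $K$ items with features $(1,u/\sqrt{m-1})/\sqrt2$. For $v\in\{\pm1\}^{m-1}$, let $\beta^*=\sqrt2\,(1,\Delta\sqrt{m-1}\,v)/(4K)$. The norm conditions hold, and the attraction probabilities are
$$\frac{1+\Delta u^Tv}{4K}\in\Big[\frac1{8K},\frac3{8K}\Big].$$

On this range every partial derivative of the reward is at least $5/8$. Let $N_j$ be the fraction of all $nK$ displayed items with $u_j\ne v_j$. Then $R_1(n)\ge\frac5{16}\Delta n\sum_j\mathbb EN_j$.

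Flipping $v_j$ changes each attraction probability by $\Delta/(2K)$. The Kullback–Leibler divergence between the two laws of the history is therefore at most
$$nK\cdot\frac{\Delta^2}{4K^2}\cdot\frac{64K}5=\frac15.$$
By Pinsker's inequality, their total variation distance is below $1/3$. The flip replaces $N_j$ by $1-N_j$, so $\mathbb EN_j\ge1/3$ on average over $v$. Thus some $v$ has $R_1(n)\ge\frac5{192}(m-1)\sqrt n\ge(m-1)\sqrt n/40$. ∎

## 5 Related Work

**Cascading bandits.** Kveton et al. [10] introduced cascading bandits, and Zong et al. [11] added linear features. Yue and Guestrin [12] learn topic preferences when all positions are observed. Hiranandani et al. [2] combine coverage with the cascade model and derive $\eta_0$. The hybrid model and the theorem that we improve are due to Li, Feng and de Rijke [1]. The algorithms of [1, 2, 12] all build their lists greedily.

For linear attraction probabilities, Vial et al. [3] obtain $\tilde O(\sqrt{nD(D+K)})$ for large $n$, and Liu et al. [4] obtain $\tilde O(D\sqrt n)$. Choi, Lee and Oh [5] refine the role of $K$ in contextual cascades. Our removal of $\sqrt K$ uses the variance weighting of [3, 4]. Including the confidence width in the weight follows Zhou and Gu [13]. We do not claim these statistical ideas as new.

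**Factors above $1-1/e$.** Sviridenko, Vondrák and Ward [6] maximize a known submodular function plus a known linear function, with the factor $1-1/e$ applying only to the former. The ratio $\rho$ and its optimality for offline coverage are in Barman, Fawzi and Fermé [7], who extend Feige [14] and Dudycz et al. [15]. Theorem 2(a) is a padding reduction from their result.

The closest online work is by Narang et al. [16], who study set functions with noisy marginal gains. They obtain the greedy ratio from ordinary feedback. Their better curvature ratio uses a distorted greedy rule and separate feedback on the parts of the objective. Ann, Hwang and Oh [17] improve the greedy ratio in a multinomial logit model with diversity. Neither result covers the order-dependent reward of CHB.

**Techniques.** The right-hand side of (3) is the Lovász extension [18]. Concave Poisson surrogates for coverage appear in Dughmi, Roughgarden and Yan [19]. Our search follows the round-or-separate pattern, which Buchbinder, Naor and Wajc [20] use for submodular objectives. Signed combinations of subsampled observations are familiar from population recovery [21]. To our knowledge, the new elements are the reduction of the cascade reward to labels, the scores that never separate relevance from diversity, and the probes that measure these scores with lists of length $K$.

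## 6 Conclusion

We have determined the approximation threshold for polynomial-time learning in CHB as a function of the diversity share and the largest coverage probability. CascadeProbe reaches it up to any fixed $\varepsilon$, with scaled regret $\tilde O((m+d)\sqrt n)$.

The contribution is theoretical, and we report no experiments. Lemma 1 is an existence argument, so we have no explicit bound on $C_{\xi,\varepsilon}$ or on the exponent of the running time. Making both practical remains open. So does the exact dependence of the regret on $d$ when topics greatly outnumber relevance features.
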